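# A SHORT PROOF OF α-WELL-POSEDNESS FOR OPTIMIZATION PROBLEMS WITH STRONGLY MONOTONE VARIATIONAL INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive from a single inequality the theorem of Del Prete, Lignola and Morgan on the α-well-posedness of optimization problems with variational inequality constraints. The operators are uniformly strongly monotone, hemicontinuous and continuous in the parameter, and the convex constraint sets vary continuously in the sense of Mosco. The objective is bounded below, lower semicontinuous and equicoercive, and the problem has finite value and a unique solution. The proof covers every α ≥ 0 and needs no boundedness assumption on the operators. A lower limit in the original definition of approximating sequence has to be replaced by an upper limit. With the lower limit we obtain a convergent subsequence, and an example shows that the whole sequence may diverge.

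*Key words and phrases:* Variational Inequalities, Well-Posedness, Strong Monotonicity, Gap Functions, Mosco Convergence.

*Mathematics Subject Classification.* 49J40, 49J53, 49K40.

## 1. INTRODUCTION

Let $E$ be a real reflexive Banach space and $(X,\tau)$ a topological space of parameters. We are given an operator $A:X\times E\to E^*$ and a set-valued function $H$ from $X$ to $E$ with nonempty, closed, convex values. For each $x\in X$, the variational inequality $(VI)(x)$ has the solution set

$$T(x)=\{u\in H(x):\ \langle A(x,u),u-v\rangle\le 0\ \ \forall v\in H(x)\}.$$

A function $f:X\times E\to\mathbb R\cup\{+\infty\}$, bounded from below, then defines the problem

$$\text{(OPVIC)}\qquad m=\inf_{x\in X}\ \inf_{u\in T(x)}f(x,u).$$

Such a problem is well-posed when almost feasible, almost optimal pairs converge to its solution. Following the case $\alpha=0$ treated in [9], Del Prete, Lignola and Morgan [4] measured feasibility by Fukushima's gap function [6] with parameter $\alpha\ge0$. Their main result with explicit assumptions on the data is [4, Theorem 5.3], which rests on [4, Proposition 3.10]. Under continuity, boundedness and coercivity assumptions, it asserts that a uniquely solvable *OPVIC* is α-well-posed for the norm of $E$ when $A(x,\cdot)$ is strongly monotone with modulus $\beta$ and $\alpha\le2\beta$.

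The proof in [4] has four stages:

- an existence theorem solves $(VI)(x)$;
- a first estimate and Minty's lemma identify the weak limit of the approximate solutions;
- a second estimate, balancing $\alpha/2$ against $\beta$, gives norm convergence;
- a compactness argument passes to *OPVIC*.

The second estimate controls $(\beta-\alpha/2)\|u_n-u\|^2$, so it gives no information at $\alpha=2\beta$. We know of no other proof of the theorem. Recent proofs of the related stability theorem of Mosco [12], which concerns exact solutions, also identify the weak limit first and prove norm convergence afterwards; see [10, Proposition 7] and [7, Theorem 7].

Here we test the approximate inequality at a point a fraction $\sqrt{\varepsilon_n}$ of the way from $u_n$ to a comparison point, where $\varepsilon_n$ is the tolerance. The term containing $\alpha$ then tends to zero, and nothing has to be balanced. One estimate gives both the norm convergence and the feasibility of the limit, and no existence theorem is needed for *OPVIC*. The same estimate shows that the boundedness assumption of [4] is superfluous.

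The ingredients have well-known antecedents. A shrinking segment is used for exact solutions in [4, Proposition 2.1], and error bounds for the gap function of a single strongly monotone problem in finite dimension are given in [8] and [13]. Testing against the weak limit to get norm convergence is the idea behind Browder's condition (S) [3]. The last step of our lemma is Minty's argument [11]. The boundedness step adapts the proof by Borwein and Fitzpatrick [2] of the local boundedness of monotone operators [14]. The compactness argument for $f$ is that of [4]. Our contribution is the arrangement of these ideas around one inequality, which shortens the proof and removes assumptions.

Section 2 fixes the definitions and assumptions. Section 3 contains the lemma on which everything depends, and Section 4 contains the theorem and two examples. No result of [4] is used.

## 2. DEFINITIONS AND BACKGROUND

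The letters $s$ and $w$ denote strong and weak convergence. As in [4], semicontinuity and closedness are understood sequentially.

**Definition 2.1.** The set-valued function $H$ is:

- *$s$-lower semicontinuous* if, whenever $x_n\to x$ and $v\in H(x)$, there are $v_n\in H(x_n)$ with $v_n\to v$ strongly;
- *$w$-closed* if $x_n\to x$, $u_n\in H(x_n)$ and $u_n\rightharpoonup u$ imply $u\in H(x)$;
- *$w$-subcontinuous* if $x_n\to x$ and $u_n\in H(x_n)$ imply that $(u_n)_n$ has a weakly convergent subsequence.

The function $f$ is *equicoercive* for $\tau\times w$ if every sequence on which $f$ is bounded above has a $(\tau\times w)$-convergent subsequence.

For $\alpha\ge0$ and $\varepsilon>0$, put

$$T_{\alpha,\varepsilon}(x)=\Big\{u\in H(x):\ \langle A(x,u),u-v\rangle\le\varepsilon+\frac\alpha2\|u-v\|^2\ \ \forall v\in H(x)\Big\}.$$

Clearly $T(x)\subseteq T_{\alpha,\varepsilon}(x)$. We shall consider sequences $(x_n,u_n)_n$ such that

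$$u_n\in T_{\alpha,\varepsilon_n}(x_n)\ \ \forall n,\quad\text{for some positive numbers }\varepsilon_n\downarrow0.\tag{2.1}$$

This property passes to subsequences.

**Definition 2.2.** The family $\{(VI)(x):x\in X\}$ is *parametrically strongly α-well-posed* if each $(VI)(x)$ has exactly one solution $u_x$, and (2.1) together with $x_n\to x$ implies $u_n\to u_x$ strongly.

**Definition 2.3.** A sequence $(x_n,u_n)_n$ is *α-approximating* for *OPVIC* if it satisfies (2.1) and $\limsup_n f(x_n,u_n)\le m$. The problem is *α-well-posed* for $\tau\times s$ if it has exactly one solution and all α-approximating sequences $(\tau\times s)$-converge to it.

Definition 5.1 of [4] has $\liminf$ in place of $\limsup$. Read literally, this makes [4, Theorem 5.3] false (Example 4.1). Theorem 4.1 treats both versions.

Our assumptions on the lower level are the following.

**(A1)** There is $\beta>0$ such that $\langle A(x,u)-A(x,v),u-v\rangle\ge\beta\|u-v\|^2$ for all $x\in X$ and $u,v\in E$.

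**(A2)** For each $u\in E$, the map $A(\cdot,u)$ is continuous from $X$ to $(E^*,s)$.

**(A3)** For each $x\in X$, the map $A(x,\cdot)$ is hemicontinuous on $H(x)$, that is, continuous from each segment of $H(x)$ to $(E^*,w)$.

**(A4)** $H$ is $w$-closed and $s$-lower semicontinuous.

**Remark 2.1.** Besides (A1)–(A4), Theorem 5.3 of [4] assumes that $\alpha\le2\beta$, that $H$ is $w$-subcontinuous, and that $A$ is "uniformly bounded". As worded in [4, Proposition 3.6], the last condition makes $A$ bounded on $X\times E$, which contradicts (A1) unless $E=\{0\}$. What the proof in [4] uses is that $(A(x_n,u_n))_n$ is bounded when $x_n\to x$ and $u_n\rightharpoonup u$. We do not assume the condition in any form.

Two textbook facts are used below. Weakly convergent sequences are bounded, and a real-valued, lower semicontinuous, convex function on a Banach space is continuous [5, Chapter I, Corollary 2.5].

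## 3. PARAMETRICALLY α-WELL-POSED VARIATIONAL INEQUALITIES

**Lemma 3.1.** *Assume (A1)–(A4) and let $\alpha\ge0$. If $(x_n,u_n)_n$ satisfies (2.1), $x_n\to x$ and $u_n\rightharpoonup u$, then $u_n\to u$ strongly and $u\in T(x)$.*

*Proof.* Write $a_n=A(x_n,u_n)$ and $t_n=\sqrt{\varepsilon_n}$. We may suppose $t_n\le1$. Fix $v\in H(x)$ and, by (A4), choose $v_n\in H(x_n)$ with $v_n\to v$ strongly. Test (2.1) at the point $u_n+t_n(v_n-u_n)\in H(x_n)$ and divide by $t_n$:

$$\langle a_n,u_n-v_n\rangle\le\delta_n:=t_n\Big(1+\frac\alpha2\|u_n-v_n\|^2\Big).$$

Since $(u_n-v_n)_n$ is bounded, $\delta_n\to0$. Adding the inequality $\beta\|u_n-z\|^2\le\langle a_n-A(x_n,z),u_n-z\rangle$ from (A1) gives

$$\langle a_n,z-v_n\rangle+\beta\|u_n-z\|^2\le\langle A(x_n,z),z-u_n\rangle+\delta_n\qquad\forall z\in E.\tag{3.1}$$

By (A2), the right-hand side converges to $\langle A(x,z),z-u\rangle$.

We claim that $(a_n)_n$ is bounded. (Under the boundedness assumption of [4], this paragraph can be skipped.) The function $\varphi(z)=\sup_n\langle a_n,z-v_n\rangle$ is convex and lower semicontinuous, and it is finite by (3.1). Hence it is continuous, and $\varphi\le M$ on some closed ball with center $v$ and radius $2r>0$. As soon as $\|v_n-v\|\le r$, we have $r\|a_n\|\le\sup_{\|h\|\le r}\varphi(v_n+h)\le M$.

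Thus $\langle a_n,v-v_n\rangle\to0$, and (3.1) with $z=v$ yields

$$\beta\limsup_n\|u_n-v\|^2\le\langle A(x,v),v-u\rangle\qquad\forall v\in H(x).\tag{3.2}$$

By (A4), $u\in H(x)$. The choice $v=u$ in (3.2) gives $u_n\to u$ strongly. The choice $v=u+t(y-u)$, with $y\in H(x)$ and $0<t\le1$, gives $\langle A(x,u+t(y-u)),y-u\rangle\ge0$. Letting $t\to0$ and using (A3), we get $u\in T(x)$. □

The following consequence contains [4, Proposition 3.10]. Since Definition 2.2 includes solvability, it needs, as in [4], the classical existence theorem (see [1], [15]): *a variational inequality with a monotone hemicontinuous operator on a nonempty, bounded, closed, convex subset of a reflexive Banach space has a solution.* The proof of Theorem 4.1 uses neither this theorem nor the corollary.

**Corollary 3.2.** *If (A1)–(A4) hold and $H$ is $w$-subcontinuous, then the family $\{(VI)(x):x\in X\}$ is parametrically strongly α-well-posed for every $\alpha\ge0$.*

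*Proof.* Subcontinuity along the constant sequence $x_n=x$ shows that $H(x)$ is bounded. So $(VI)(x)$ has a solution $u_x$, which is unique by (A1). Let (2.1) hold with $x_n\to x$. Every subsequence of $(u_n)_n$ has a weakly convergent subsequence, and by Lemma 3.1 the latter converges strongly to $u_x$. Hence $u_n\to u_x$ strongly. □

## 4. α-WELL-POSEDNESS FOR *OPVIC*

**Theorem 4.1.** *Assume (A1)–(A4). Let $f$ be sequentially lower semicontinuous and equicoercive for $\tau\times w$, and let $m<+\infty$. Then, for every $\alpha\ge0$:*

a) *OPVIC has a solution, and every sequence satisfying (2.1) and $\liminf_n f(x_n,u_n)\le m$ has a subsequence which $(\tau\times s)$-converges to a solution;*

b) *if the solution is unique, OPVIC is α-well-posed for $\tau\times s$.*

*Proof.* a) Pass to a subsequence along which $f(x_n,u_n)$ is bounded above and tends to a limit not exceeding $m$. By equicoercivity, we may also suppose that $x_n\to x$ and $u_n\rightharpoonup u$. Lemma 3.1 gives $u_n\to u$ strongly and $u\in T(x)$, and lower semicontinuity gives $f(x,u)\le m$. So $(x,u)$ is a solution. Applying this to a minimizing sequence of feasible pairs shows that solutions exist.

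b) If an α-approximating sequence did not converge to the solution, one of its subsequences would stay outside a $(\tau\times s)$-neighborhood of the solution. That subsequence satisfies the hypotheses of a), which is a contradiction. □

**Remark 4.2.** The assumption $m<+\infty$ loses nothing from [4, Theorem 5.3]. Suppose that $m=+\infty$ under the hypotheses of that theorem. Every feasible pair is then a solution, and $T(x)\neq\emptyset$ for all $x$ by Corollary 3.2. Uniqueness of the solution forces $X$ to be a single point, and the conclusion reduces to Corollary 3.2.

The first example shows that the upper limit in Definition 2.3 is necessary for b).

**Example 4.1.** Let $X=[0,1]$, $E=\mathbb R$, $H(x)=[-1,1]$, $A(x,u)=u$ and $f(x,u)=x+u^2$. Then $T(x)=\{0\}$, $m=0$, and $(0,0)$ is the only solution. The sequence alternating between $(0,0)$ and $(1,0)$ satisfies (2.1) and $\liminf_n f(x_n,u_n)=m$, but it does not converge. The same sequence works for $E=H(x)=\{0\}$, where even the literal boundedness condition of Remark 2.1 holds.

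The second example shows that monotonicity alone does not give norm convergence.

**Example 4.2** (compare [4, Example 3.1]). Let $X$ be a point, $E=\ell^2$, $H$ the closed unit ball and $A=0$. Let $f(u)=\sum_k k^{-2}\langle u,e_k\rangle^2$ on the ball and $f=+\infty$ elsewhere, where $(e_k)_k$ is the standard basis. All the assumptions of Theorem 4.1 hold, except that $\beta=0$. The only solution is $0$, while $(e_n)_n$ is α-approximating and has no strongly convergent subsequence. Since $A$ is the derivative of the convex function $0$, the norm convergence asserted in [4, Theorem 5.8] for convex lower-level problems also fails as stated.

**Remark 4.3.** Positivity of $\beta$ was used in Lemma 3.1 only to deduce norm convergence from (3.2). If (A1) holds with $\beta=0$, the same proof still gives $u\in T(x)$, and Theorem 4.1 remains true with $\tau\times w$ in place of $\tau\times s$.
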